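# A SHORT PROOF OF THE PROJECTION RISK BOUND FOR LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Each of $n$ independent copies of a random function $X$ is observed with noise at $m$ independent uniform times. Suppose that the mean and variance of $X$ are bounded and that the noise has finite variance. Nguyen (2009) showed that, in every orthonormal basis, the $M$-term projection estimator of the mean then has integrated variance of order at most $M/(nm)+1/n$. We prove this theorem by writing the error as a single sum of orthogonal terms. The proof uses no principal component expansion and calculates no covariance between observations of the same subject. The same inequality leads to Nguyen's covariance bounds, up to constant factors, when $X$ has bounded fourth moments and, if the mean is unknown, the noise has a finite fourth moment. We also give a short proof of the lower bound for the mean under nondegenerate Gaussian noise.

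*Key words and phrases:* Conditioning, longitudinal data, minimax rate, projection estimation, two-stage sampling, wavelets.

## 1. Introduction

A longitudinal study involves two rounds of sampling. Subjects are drawn from a population, and then the curve of each subject is measured at a few times. Measurements of one subject are correlated, and this correlation accounts for most of the work in the usual risk calculations.

The correlation has only one source: the measurements share a curve. Once the curves are fixed, all the measurements are independent. This paper uses that observation to shorten the analysis of projection estimators.

### 1.1. Considered models

The data follow the model of Nguyen (2009),

$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,$$

with independent uniform times and noise variance $\sigma^2$. Let $\mu$ and $\omega$ be the mean and covariance functions of $X$, both assumed bounded. The main theorem of that paper, Theorem 3.1, bounds the integrated variance of the $M$-term projection estimator of $\mu$ by a constant times

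$$\frac{M}{nm}\left(\|\mu\|_\infty^2+\sigma^2+\|\omega\|_\infty\right)+\frac1n\int_0^1\operatorname{Var}X(u)\,du .$$

We prove this with constant one, for all $n,m,M$ and every orthonormal basis. The proof consists of the identity (5.1) and Pythagoras' theorem.

We also derive the three companion theorems of that paper. They are a lower bound for the mean under Gaussian noise with $\sigma>0$, and two upper bounds for the covariance under fourth-moment conditions. The last of these needs $E\epsilon_{11}^4<\infty$. The original statement omits this condition, but it cannot be dropped (Comment 4.2).

### 1.2. Discussion

The closest earlier proofs of the main bound run as follows.

- Nguyen (2009) splits each empirical coefficient into a mean part, a process part and a noise part. The process part is expanded in the Karhunen–Loève basis, split again, and summed back with Mercer's formula.
- Patilea and Saidi (2026, equation (9) and Theorem 1) allow more general weights and designs, and their variance formula needs no eigenfunctions. They split each coefficient into a signal part and a stochastic part, and condition on the *times*. They evaluate the diagonal and off-diagonal covariances within each subject and sum over the coefficients. Their formula already yields the constant one. Kassi and Patilea (2025) use the same splitting with random weights.

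Conditioning on the times leaves the observations correlated. We condition on the *curves*, which makes the observations independent. The signal and the noise then need no separate variance calculations, there are no off-diagonal terms, and all coefficients are handled together.

The device itself is classical. It is the variance decomposition for two-stage sampling (Cochran (1977, Chap. 10)), a form of the law of total variance. Our contribution is the shorter route it gives to these theorems. The resulting rate for the mean is well known, and Cai and Yuan (2011) established its minimax character in a Sobolev setting. The companion theorems use two more classical ideas, the hypercube of Assouad (1983) and the decomposition of Hoeffding (1948). Nguyen's proofs of those theorems are in an online supplement that we have not consulted, so our comparison of proofs concerns the main theorem.

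Section 2 fixes the model and notation. Sections 3 and 4 state the results for the mean and the covariance. Section 5 contains the proofs.

## 2. Model and Conditioning Method

Let $X,X_1,\dots,X_n$ be i.i.d. jointly measurable random functions on $[0,1]$, with mean $\mu$ and covariance $\omega$. We observe the pairs $(Y_{ij},T_{ij})$, where

$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i\le n,\quad j\le m. \tag{2.1}$$

The standing assumptions are these.

- Each $T_{ij}$ is uniform on $[0,1]$.
- The $\epsilon_{ij}$ have a common law with mean zero and variance $\sigma^2<\infty$.
- All curves, times and errors are mutually independent.

Put $\delta=X-\mu$, $\delta_i=X_i-\mu$ and $\|\omega\|_\infty=\sup_t\operatorname{Var}X(t)$. A norm without a subscript is the $L_2$ norm, and $(X,Y,T)$ denotes a copy of $(X_1,Y_{11},T_{11})$.

### 2.1. Conditioning method

The curves are i.i.d., and the triples $(X_i,Y_{ij},T_{ij})$ have a common law. Beyond this, our basic inequality uses only the following property, which (2.1) has with $\mathcal F=\sigma(X_1,\dots,X_n)$.

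> $(*)$ The curves are measurable with respect to a $\sigma$-field $\mathcal F$. Given $\mathcal F$, the pairs $(Y_{ij},T_{ij})$ are independent, each $T_{ij}$ is uniform, and $E(Y_{ij}\mid\mathcal F,T_{ij})=X_i(T_{ij})$.

The property also makes sense on $[0,1]^2$, where we use it for the covariance.

## 3. Estimation of the Mean Function

### 3.1. Projection estimation

Let $(e_k)$ be an orthonormal basis of $L_2([0,1])$, and let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_M$. The vectors $K_t=\sum_{k\le M}e_k(t)e_k$ satisfy

$$\int f(t)K_t\,dt=Pf,\qquad \int\|K_t\|^2dt=\int\sum_{k\le M}e_k(t)^2dt=M. \tag{3.1}$$

The projection estimator is

$$\hat\mu=\sum_{k\le M}\Big(\frac1{nm}\sum_{i,j}Y_{ij}e_k(T_{ij})\Big)e_k=\frac1{nm}\sum_{i,j}Y_{ij}K_{T_{ij}}.$$

**Theorem 3.1.** *In the model (2.1), suppose that $\mu$ and $\omega$ are bounded. For every orthonormal basis and all $n,m,M\ge1$,*

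$$E\|\hat\mu-P\mu\|^2\le\frac{M}{nm}\left(\|\mu\|_\infty^2+\sigma^2+\|\omega\|_\infty\right)+\frac1n\int_0^1\operatorname{Var}X(u)\,du. \tag{3.2}$$

**Comment 3.1.** This is Nguyen's Theorem 3.1 with $C=1$, and with $1$ in place of the factor $2$ in the last term. Equality holds when $X=0$.

### 3.2. Wavelet estimation on a Besov class: upper bound

Let $B(s,L)$ be the set of $f$ with $\max(\|f\|_\infty,\|f\|_{B^s_{2\infty}})\le L$. Take a bounded, compactly supported wavelet basis on $[0,1]$ with $N+1$ vanishing moments. Its approximation spaces $\mathcal V_J$ have dimension $2^J$ and satisfy

$$\|f-P_{\mathcal V_J}f\|\le C\|f\|_{B^s_{2\infty}}2^{-Js},\qquad 0<s<N+1. \tag{3.3}$$

See Meyer (1990), and Cohen, Daubechies and Vial (1993) for the construction on an interval.

**Corollary 3.1.** *Suppose that $\omega$ is bounded and $0<s<N+1$. Take $P=P_{\mathcal V_J}$ with $2^J\asymp(nm)^{1/(2s+1)}$. Then, with $C$ independent of $n$ and $m$,*

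$$\sup_{\mu\in B(s,L)}E\|\hat\mu-\mu\|^2\le C(nm)^{-\frac{2s}{2s+1}}+\frac1n\int_0^1\operatorname{Var}X(u)\,du .$$

### 3.3. Lower bound under Gaussian noise

**Theorem 3.2.** *Let the errors be $N(0,\sigma^2)$ with $\sigma>0$, and fix any law for the centered process $\delta$. For $s,L>0$ there is $c=c(s,L,\sigma)>0$ such that, for all $n,m\ge1$,*

$$\inf_{\hat\tau}\sup_{\mu\in B(s,L)}E\|\hat\tau-\mu\|^2\ge c\,(nm)^{-\frac{2s}{2s+1}},$$

*where $\hat\tau$ ranges over all estimators.*

**Comment 3.2.** For fixed $m$ this gives Nguyen's Theorem 3.2 and shows that the rate in Corollary 3.1 is optimal. The process $X$ need not be Gaussian.

## 4. Estimation of the Covariance Function

In this section $m\ge2$, $l=\lfloor m/2\rfloor$, and

$$H=\sup_tE\,\delta(t)^4<\infty .$$

By Hölder's inequality, $H$ is the quantity $\|h\|_\infty$ of Nguyen (2009). Let $(\pi_k)$ be an orthonormal basis of $L_2([0,1]^2)$, and let $Q$ be the projection onto its first $M_1$ elements. Write $K_{u,v}=\sum_{k\le M_1}\pi_k(u,v)\pi_k$ and $(f\otimes g)(u,v)=f(u)g(v)$.

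### 4.1. Projection estimation with a known mean

For $q\le l$, set

$$R_{iq}=T_{i,2q-1},\quad S_{iq}=T_{i,2q},\quad U_{iq}=Y_{i,2q-1}-\mu(R_{iq}),\quad V_{iq}=Y_{i,2q}-\mu(S_{iq}).$$

The estimator is

$$\hat\omega=\frac1{nl}\sum_{i,q}U_{iq}V_{iq}K_{R_{iq},S_{iq}}.$$

**Theorem 4.1.** *If $m\ge2$ and $H<\infty$, then*

$$E\|\hat\omega-Q\omega\|^2\le\frac{M_1}{nl}\left(H+2\sigma^2\|\omega\|_\infty+\sigma^4\right)+\frac Hn\min\Big(1,\sum_{k\le M_1}\|\pi_k\|_1^2\Big).$$

**Comment 4.1.** Since $l\ge m/3$, this implies Nguyen's Theorem 4.3.

### 4.2. Projection estimation with an unknown mean

Let $\hat\mu_{(i)}$ be the estimator $\hat\mu$ computed without subject $i$, and put $\Delta_i=\mu-\hat\mu_{(i)}$. Define $\hat\omega^*$ like $\hat\omega$, with $\hat\mu_{(i)}$ replacing $\mu$ in $U_{iq}$ and $V_{iq}$.

Here the basis is a tensor basis: $\pi_k=f_k\otimes g_k$, with bounded factors of unit $L_2$ norm. With sums over $k\le M_1$, put

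$$\Lambda_1=\Big\|\sum_k(f_k^2+g_k^2)\Big\|_\infty,\qquad \Lambda_2=\Big\|\sum_k\pi_k^2\Big\|_\infty,\qquad \rho=\min\Big(1,\sum_k\big(\|f_k\|_1^2+\|g_k\|_1^2\big)\Big).$$

**Theorem 4.2.** *Let $n,m\ge2$, and suppose that $\|\mu\|_\infty$, $H$ and $E\epsilon_{11}^4$ are finite. For a tensor basis as above, and with $C$ depending only on these three numbers,*

$$E\|\hat\omega^*-\hat\omega\|^2\le C\Big(\frac{\Lambda_1}{nm}+\frac\rho n\Big)E\|\Delta_1\|^2+C\Big(\frac{\Lambda_2}{nm}+1\Big)E\|\Delta_1\|^4, \tag{4.1}$$

$$E\|\Delta_1\|^2\le C\Big(\frac M{nm}+\frac{E\|\delta\|^2}n\Big)+\|\mu-P\mu\|^2, \tag{4.2}$$

$$E\|\Delta_1\|^4\le C\Big(\frac1{n^3}\int\|K_t\|^4dt+\frac{M^2}{n^2}+\|\mu-P\mu\|^4\Big). \tag{4.3}$$

**Comment 4.2.** These bounds give Nguyen's Theorem 4.4 up to a constant factor, with its weight read symmetrically in $f_k,g_k$ as in Subsection 4.3 of that paper. To see this, bound $\Lambda_1$ and $\Lambda_2$ term by term, and use

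$$\|f\|_1\|f\|_\infty\ge\|f\|^2=1\quad(f=f_k,g_k),\qquad \|K_t\|^4\le M\sum_{k\le M}e_k(t)^4 .$$

The fourth moment of the noise is necessary. Take $X=0$, $M=M_1=1$, $e_1=1$ and $\pi_1=1$. Given the other errors, $\hat\omega^*-\hat\omega$ is a quadratic polynomial in $\epsilon_{11}$ with leading coefficient $1/(n(n-1)m^2)$. Its second moment is therefore infinite if $E\epsilon_{11}^4=\infty$.

### 4.3. Wavelet estimation of the covariance

Let $Q$ project onto $\mathcal V_{J_1}\otimes\mathcal V_{J_1}$, so that $M_1=4^{J_1}$. The approximation bound (3.3) also holds for these spaces on the square. Since the scaling functions are bounded and compactly supported, the kernel of $\mathcal V_J$ satisfies $\|K_t\|^2\le C2^J$. Hence $\Lambda_2\le CM_1$, and integrating out one variable gives $\Lambda_1\le2\Lambda_2$.

**Corollary 4.1.** *Let $m\ge2$, $H<\infty$ and $\|\omega\|_{B^\gamma_{2\infty}}\le L$, where $0<\gamma<N+1$. Take $M_1\asymp(nm)^{1/(\gamma+1)}$. Then*

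$$E\|\hat\omega-\omega\|^2\le C\big((nm)^{-\frac\gamma{\gamma+1}}+n^{-1}\big).$$

*Suppose further that $m$ is fixed, $n\ge2$, $E\epsilon_{11}^4<\infty$ and $\mu\in B(s,L)$, with $s$ and $P$ as in Corollary 3.1. Then*

$$E\|\hat\omega^*-\omega\|^2\le C\big(n^{-\frac\gamma{\gamma+1}}+n^{-\frac{4s}{2s+1}}\big).$$

**Comment 4.3.** For $m^\gamma\le n$, the first bound is Nguyen's Corollary 4.2. The second gives the rate $n^{-\gamma/(\gamma+1)}$ whenever $s\ge1/2$, while Nguyen's Corollary 4.3 has a slower rate for $1/2\le s<\gamma+1/2$. Chang and Hu (2026) also find that the error in the mean has a second-order effect, with the mean fitted on separate subjects. For a known mean and growing $m$, Yan and Yao (2026) obtain a faster rate with an estimator that uses all pairs of times.

## 5. Proof

### Mean estimation: upper bound

**Proof of Theorem 3.1.** We have $E(Y^2\mid T=t)=\mu(t)^2+\omega(t,t)+\sigma^2$, so (3.1) gives

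$$E\|YK_T\|^2\le M\left(\|\mu\|_\infty^2+\sigma^2+\|\omega\|_\infty\right).$$

Given the curves, the vectors $Y_{ij}K_{T_{ij}}$ are independent, with means $\int X_i(t)K_t\,dt=PX_i$. Write

$$\hat\mu-P\mu=\frac1{nm}\sum_{i,j}\big(Y_{ij}K_{T_{ij}}-PX_i\big)+\frac1n\sum_iP\delta_i. \tag{5.1}$$

The terms of the first sum are centered and independent given the curves. Those of the second are centered, independent functions of the curves. So all $nm+n$ terms are orthogonal for the inner product $E\langle\cdot,\cdot\rangle$. Since subtracting a conditional mean cannot increase a second moment,

$$E\|\hat\mu-P\mu\|^2=\frac{E\|YK_T-PX\|^2}{nm}+\frac{E\|P\delta\|^2}n\le\frac{E\|YK_T\|^2}{nm}+\frac{E\|P\delta\|^2}n. \tag{5.2}$$

Finally, $E\|P\delta\|^2\le E\|\delta\|^2=\int_0^1\operatorname{Var}X(u)\,du$. ∎

This completes the proof of the main theorem. The rest of the section concerns the companion results. Note that, by conditioning on $\mathcal F$, the same lines prove (5.2) in the setting of Subsection 2.1, on the interval or the square.

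**Proof of Corollary 3.1.** We have $\|\hat\mu-\mu\|^2=\|\hat\mu-P\mu\|^2+\|\mu-P\mu\|^2$. Apply (3.2) and (3.3), and note that $2^J/(nm)\asymp2^{-2Js}\asymp(nm)^{-2s/(2s+1)}$. ∎

### Mean estimation: lower bound

**Proof of Theorem 3.2.** Fix a smooth function $\chi$ supported in $(0,1)$ with $\|\chi\|=1$. Put

$$M=\lceil(nm)^{1/(2s+1)}\rceil,\qquad a=c_0(nm)^{-1/2},\qquad \chi_k(t)=\sqrt M\,\chi(Mt-k+1).$$

For $\theta\in\{-1,1\}^M$, let $\mu_\theta=a\sum_{k\le M}\theta_k\chi_k$.

The $\chi_k$ are orthonormal and have disjoint supports, so $\|\mu_\theta\|_\infty\le Ca\sqrt M$. For an integer $r>s$, the $r$th differences of $\mu_\theta$ with step $h$ are bounded by

$$Ca\sqrt M\min\big(1,(Mh)^r\big)\le CaM^{s+1/2}h^s .$$

Since $aM^{s+1/2}\le2^{s+1/2}c_0$, we can fix $c_0\in(0,\sigma/2]$, depending only on $s,L,\sigma$, so that every $\mu_\theta$ lies in $B(s,L)$.

Draw $\theta$ uniformly, and regard the sign of $\langle\hat\tau,\chi_k\rangle$ as a guess of $\theta_k$. Condition on the $\delta_i$, the times and the other signs. The vector $(Y_{ij})$ is then a known vector, plus $\theta_kw$, plus $N(0,\sigma^2\mathrm{Id})$ noise, where $w=(a\chi_k(T_{ij}))_{i,j}$. The likelihood ratio test minimizes the probability of a wrong guess, and its error probability is

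$$\Phi(-|w|/\sigma)\ge\frac12-\frac{|w|}{2\sigma},$$

where $\Phi$ is the standard normal distribution function.

Now $E|w|\le(E|w|^2)^{1/2}=c_0\le\sigma/2$, so each guess is wrong with probability at least $1/4$. A wrong guess forces $|\langle\hat\tau,\chi_k\rangle-a\theta_k|\ge a$. By Bessel's inequality, the risk averaged over $\theta$ is at least

$$\frac{Ma^2}4\ge\frac{c_0^2}4(nm)^{-\frac{2s}{2s+1}}.\qquad∎$$

### Covariance estimation: known mean

**Proof of Theorem 4.1.** Take curves $\delta_i\otimes\delta_i$, times $(R_{iq},S_{iq})$ and responses $U_{iq}V_{iq}$. They satisfy $(*)$ on the square with $\mathcal F=\sigma(\delta_1,\dots,\delta_n)$, and the mean curve is $\omega$. Thus (5.2) gives

$$E\|\hat\omega-Q\omega\|^2\le\frac{E\|UVK_{R,S}\|^2}{nl}+\frac{E\|Q(\delta\otimes\delta)\|^2}n,$$

where we have dropped the centering in the last term.

For the first numerator, use $E(U^2V^2\mid R,S)\le H+2\sigma^2\|\omega\|_\infty+\sigma^4$ and $E\|K_{R,S}\|^2=M_1$. The second numerator is at most $E\|\delta\|^4\le H$. It also equals $\sum_kE\langle\delta\otimes\delta,\pi_k\rangle^2$, which is at most $H\sum_k\|\pi_k\|_1^2$ by Minkowski's integral inequality. ∎

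### Covariance estimation: unknown mean

**Proof of Theorem 4.2.** *Moments of $\Delta_1$.* Inequality (4.2) follows from Theorem 3.1 with $n-1\ge n/2$ subjects. For (4.3), write

$$\Delta_1=\mu-P\mu-\frac1{n-1}\sum_{i\ge2}\xi_i,\qquad \xi_i=\frac1m\sum_jY_{ij}K_{T_{ij}}-P\mu .$$

The $\xi_i$ are i.i.d. and centered, so expanding the fourth power gives

$$E\Big\|\sum_{i\ge2}\xi_i\Big\|^4\le nE\|\xi_1\|^4+3n^2\big(E\|\xi_1\|^2\big)^2 .$$

For $p=2,4$ we have $E\|\xi_1\|^p\le2^pE\|YK_T\|^p\le C\int\|K_t\|^pdt$. Together with (3.1), this proves (4.3).

*One subject.* We have $\hat\omega^*-\hat\omega=n^{-1}\sum_iD_i$, where

$$D_i=\frac1l\sum_q\big[U_{iq}\Delta_i(S_{iq})+\Delta_i(R_{iq})V_{iq}+\Delta_i(R_{iq})\Delta_i(S_{iq})\big]K_{R_{iq},S_{iq}}.$$

Condition on all subjects except $i$, which fixes $\Delta=\Delta_i$. Then $D_i$ is a projection estimator satisfying $(*)$, based on the single curve $\delta_i\otimes\Delta+\Delta\otimes\delta_i+\Delta\otimes\Delta$, whose mean is $\Delta\otimes\Delta$. At the time $(u,v)$, the response has second moment at most

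$$C\big[\Delta(u)^2+\Delta(v)^2+\Delta(u)^2\Delta(v)^2\big].$$

Hence $G_i=D_i-Q(\Delta_i\otimes\Delta_i)$ has conditional mean zero. Applying (5.2) with one subject, and then taking expectations, gives

$$E\|G_i\|^2\le\frac Cl\big(\Lambda_1E\|\Delta\|^2+\Lambda_2E\|\Delta\|^4\big)+E\|Q(\delta_i\otimes\Delta+\Delta\otimes\delta_i)\|^2. \tag{5.3}$$

The last term is at most $4\|\omega\|_\infty\,\rho\,E\|\Delta\|^2$. For the first entry of the minimum defining $\rho$, drop $Q$. For the second, expand in the $\pi_k$ and use $E\langle\delta_i,f\rangle^2\le\|\omega\|_\infty\|f\|_1^2$ and $\langle\Delta,f\rangle^2\le\|\Delta\|^2$ for $f=f_k,g_k$.

*The sum over subjects.* Let $E_j$ denote integration over subject $j$. The $E_j$ are commuting orthogonal projections, so $G_i$ is the orthogonal sum of its Hoeffding components

$$G_{i,I}=\prod_{j\in I}(\mathrm{Id}-E_j)\prod_{j\notin I}E_j\,G_i,\qquad I\subset\{1,\dots,n\}.$$

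Since $E_iG_i=0$, we have $G_{i,I}=0$ unless $i\in I$. Since $G_i$ is quadratic in $\Delta_i$, it is a sum of integrable functions of at most three subjects each, so $G_{i,I}=0$ when $|I|>3$. The Cauchy–Schwarz inequality now gives

$$E\Big\|\sum_iG_i\Big\|^2=\sum_{|I|\le3}E\Big\|\sum_{i\in I}G_{i,I}\Big\|^2\le3\sum_iE\|G_i\|^2 .$$

As $\|Q(\Delta_i\otimes\Delta_i)\|\le\|\Delta_i\|^2$, it follows that

$$E\|\hat\omega^*-\hat\omega\|^2\le\frac6nE\|G_1\|^2+2E\|\Delta_1\|^4 .$$

Substituting (5.3) and $l\ge m/3$ proves (4.1). ∎

**Proof of Corollary 4.1.** For the first bound, add $\|\omega-Q\omega\|^2\le CM_1^{-\gamma}$ to Theorem 4.1. For the second, (4.2) and (4.3) give $E\|\Delta_1\|^2\le C$ and

$$E\|\Delta_1\|^4\le C\big(M^2/n^2+M^{-4s}\big)\le Cn^{-\frac{4s}{2s+1}}.$$

Since $\Lambda_1,\Lambda_2\le CM_1\le Cn$, inequality (4.1) yields $E\|\hat\omega^*-\hat\omega\|^2\le C\big(M_1/n+n^{-4s/(2s+1)}\big)$. Combine this with the first bound. ∎
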